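\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cb}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Qb}{\mathbb{Q}}
\newcommand{\mmd}{\operatorname{MMD}}
\newcommand{\tv}{\operatorname{TV}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Global Convergence of Annealed Minimum MMD Estimation\\ with Frozen Random Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimum maximum mean discrepancy (MMD) estimators are robust and need no likelihood, but they are defined by a non-convex problem. A common remedy is to anneal the kernel lengthscale. Its existing guarantees are asymptotic and assume inequalities along the unknown trajectory. We show that annealing can fail, and that a small change repairs it. For Gaussian and Mat\'ern kernels, we construct a one-parameter compound Poisson model with a barrier that is present at \emph{every} lengthscale. We then draw random Fourier features once and only rescale them. With these frozen features, annealed preconditioned gradient descent converges from \emph{every} initialization whenever the characteristic function is a locally invertible function of a linear index of the parameter. This covers infinitely divisible families with an affinely parametrized L\'evy triplet, in any dimension. The number of steps is polynomial in the inverse accuracy and in two explicit constants of the model, with no convexity, identifiability or trajectory assumption. For self-decomposable laws, a reweighted variant attains the error bound of the exact estimator under contamination, up to a logarithm. Without local invertibility the problem is NP-hard.
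\end{abstract}

\section{Introduction}

Many statistical models are easy to simulate but have no tractable likelihood. Stable laws, jump diffusions, shot noise and branching processes are classical examples. Such a model $\{\Pb_\theta:\theta\in\Theta\}$ can be fitted to a distribution $\Qb$ by minimizing the maximum mean discrepancy $\mmd(\Pb_\theta,\Qb)$~\cite{briol}. Given $m$ observations, a fraction $\eta$ of which are outliers, the minimizer has MMD error $O(\eta+m^{-1/2})$~\cite{cherief}.

That guarantee concerns a \emph{global} minimizer of a non-convex function. Kang, Sharrock, Cheng, Briol and Chen~\cite{kang} asked for a gradient method that provably finds one. They proposed to precondition the gradient and to shrink the kernel lengthscale gradually, and found this effective in experiments. Their convergence theorem assumes a gradient-dominance inequality and a projection-residual inequality at every iterate, and it gives no rate. They name these assumptions as the limitations of their analysis. Neither can be checked before the algorithm is run, which leaves the following question:
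\begin{center}
\emph{For which models does annealing the lengthscale lead to the global minimum, and how long does it take?}
\end{center}

We answer it for a large class of likelihood-free models. The answer depends on how the kernel is evaluated.

Our first result, Theorem~\ref{thm:trap}, shows that annealing with the exact kernel can fail even when the target differs from a member of the model by an exponentially small amount. In our example, the gradient points away from the solution on a fixed interval, at all lengthscales at once. No schedule or preconditioner changes its sign.

Our main result, Theorem~\ref{thm:main}, shows that the failure disappears if the kernel is replaced by finitely many random Fourier features that are \emph{frozen}: drawn once, and rescaled as the lengthscale changes. Annealed descent then reaches MMD error $\varepsilon$ from any starting point in polynomially many steps. The assumptions concern only the characteristic functions of the model. They hold for L\'evy families with an affinely parametrized triplet and a fractional moment, including the example of Theorem~\ref{thm:trap}. The dimensions of the data and of the parameter do not appear explicitly in the bound.

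Three further results complete the picture. A final phase with the exact kernel converges linearly to the exact minimum MMD estimator, also under small misspecification (Corollary~\ref{cor:exact}). For self-decomposable laws, a reweighted scheme tolerates a constant fraction of outliers and has error $\widetilde O(\eta+m^{-1/2})$ (Theorem~\ref{thm:robust}). Finally, our non-degeneracy assumption cannot be dropped unless $\mathrm{P}=\mathrm{NP}$ (Proposition~\ref{prop:hard}).

\vspace{1mm}
\textbf{Notations:}
We write $\varphi_\Qb(\omega)=\int e^{i\omega^\top x}\dd\Qb(x)$, and abbreviate $\varphi_\theta=\varphi_{\Pb_\theta}$ and $\varphi_*=\varphi_{\theta^*}$. We identify $\Cb$ with $\R^2$, with inner product $\langle\cdot,\cdot\rangle$. Norms of linear and bilinear maps are operator norms, and $\tv$ is the total variation distance. The parameter set $\Theta\subset\R^p$ is compact and convex, and is scaled to have diameter at most $1$.

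\section{Background \& Related Work}

\textbf{Maximum mean discrepancy.}
Let $k_\ell(x,y)=k((x-y)/\ell)$ be a continuous positive definite kernel on $\R^d$ with $k(0)=1$. By Bochner's theorem it has a spectral probability measure $\Lambda_\ell$, and
\begin{equation}\label{eq:mmd}
\mmd_\ell^2(\Pb,\Qb)=\int|\varphi_\Pb(\omega)-\varphi_\Qb(\omega)|^2\dd\Lambda_\ell(\omega).
\end{equation}
For the Gaussian kernel, $\Lambda_\ell=\mathcal N(0,\ell^{-2}\Id)$. For the Mat\'ern kernel of smoothness $s$, its density is proportional to $(2s\ell^{-2}+\|\omega\|^2)^{-s-d/2}$. Multiplying the lengthscale by a constant divides all frequencies by that constant. Replacing $\Lambda_\ell$ by an empirical measure gives random Fourier features~\cite{rahimi}. Fitting a model on a fixed set of frequencies is an old idea~\cite{feuerverger}, and it underlies sketched learning~\cite{keriven}, where the aim is to save time and memory.

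\vspace{1mm}
\textbf{Optimizing the MMD.}
Ch\'erief-Abdellatif and Alquier~\cite{cherief} prove convergence of stochastic gradient descent when the objective is convex. Alon, Globerson and Wiesel~\cite{alon} show that three well-specified Gaussian models have no spurious local minima. Briol et al.~\cite{briol} introduce a natural-gradient preconditioner, and Kang et al.~\cite{kang} derive another one from the Wasserstein gradient flow. A separate literature treats that flow and its particle versions~\cite{arbel,chizat,logarajah}, where no parametric model constrains the iterates.

\vspace{1mm}
\textbf{Frequency continuation.}
Fitting low frequencies first is standard in waveform inversion, inverse scattering and cryo-electron microscopy~\cite{bunks,chen,barnett}. It is a form of graduated optimization, whose theory assumes that each smoothed minimizer lies in a convex basin of the next objective~\cite{hazan}. Our local inequality is the tangential cone condition of Hanke, Neubauer and Scherzer~\cite{hanke}, and we use it in the manner of weak quasi-convexity~\cite{hardt}. What we add is a proof that frozen features keep the iterates in the region where this condition holds, whereas the exact kernel need not.

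\vspace{1mm}
\textbf{Inference for L\'evy models.}
Neumann and Rei\ss~\cite{neumann} study the statistical theory of minimum-distance fits of characteristic functions. When the L\'evy exponent is known in closed form, one can also unwrap the logarithm of the empirical characteristic function and regress on it~\cite{koutrouvelis,belomestny}. Our proof can be read as showing that MMD descent performs this unwrapping implicitly. The algorithm itself takes no logarithm of the data and uses only gradients of its objective.

\section{Annealed MMD Descent with the Exact Kernel}\label{sec:exact}

We begin with the scheme of~\cite{kang}. With a single parameter, a preconditioner is a positive number. Gradient descent, natural gradient descent and preconditioned gradient descent therefore all take the form
\begin{equation}\label{eq:exact}
\theta_{t+1}=\operatorname{Proj}_\Theta\big(\theta_t-\gamma_t\,\partial_\theta\mmd^2_{\ell_t}(\Pb_{\theta_t},\Qb)\big),\qquad\gamma_t\ge0 .
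\end{equation}

\begin{theorem}[A barrier at every lengthscale]\label{thm:trap}
Let $k$ be the Gaussian kernel or a Mat\'ern kernel on $\R$. There are $c,C,w_0>0$, depending only on $k$, with the following property. For each $w\in(0,w_0]$ there are compound Poisson laws $(\Pb_\theta)_{\theta\in[0,1]}$, with rate at most $C$ and L\'evy density affine in $\theta$, and a target with $\tv(\Qb,\Pb_0)\le Ce^{-1/(200w)}$, such that
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\partial_\theta\mmd_\ell^2(\Pb_\theta,\Qb)<0$ for all $\ell>0$ and all $\theta\in[\frac5{12},\frac7{12}]$;
\item $\mmd_1(\Pb_\theta,\Qb)\ge c\sqrt w$ for all $\theta\ge\frac5{12}$.
\end{enumerate}
For a Mat\'ern kernel one can take $\Qb=\Pb_0$.
\end{theorem}

The proof is in Appendix~\ref{app:trap}. By (i), any sequence~\eqref{eq:exact} that starts in $[\frac5{12},1]$ and moves by at most $\frac16$ per step stays there forever. By (ii), its error stays above $c\sqrt w$, although the minimum is zero or exponentially small in $1/w$. The lengthscales may be non-monotone and may depend on the data. The same conclusion holds for mixtures of lengthscales.

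In this example, $\theta$ rotates the phase of $\varphi_\theta$ on a narrow band of frequencies. A smooth spectral density is almost constant on such a band, so the whole band enters the objective at once. The objective then barely distinguishes a phase of $0$ from a phase of $2\pi$. Only the edge of the band, where the rotation is small, reveals the difference, and the edge carries little weight. The next section exploits the fact that a finite set of rescaled frequencies has to meet the edge first.

\section{Annealed MMD Descent with Frozen Features}\label{sec:frozen}

Fix any kernel as in Section 2, a final lengthscale $\ell$, an accuracy $\varepsilon\in(0,1)$ and a failure probability $\delta\in(0,1)$. Let $\Omega$ be a centred ball, of radius $R$, with $\Lambda_\ell(\Omega^c)\le\varepsilon^2/16$. Draw $\omega_1,\dots,\omega_M$ independently from $\Lambda_\ell$, and replace those outside $\Omega$ by $0$. These frequencies are never redrawn.

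The scheme has $J$ stages. Stage $j$ uses the lengthscale $\ell J/j$, that is, the frequencies $\omega_{ij}=(j/J)\,\omega_i$. Its objective is
\begin{equation}\label{eq:F}
F_j(\theta)=\frac1M\sum_{i=1}^M|\varphi_\theta(\omega_{ij})-\varphi_\Qb(\omega_{ij})|^2 ,
\end{equation}
which is the squared MMD for the kernel $M^{-1}\sum_i\cos(\omega_{ij}^\top(x-y))$. Starting from the output of the previous stage, we take $n$ steps of the form
\begin{equation}\label{eq:step}
\theta_{t+1}=\operatorname*{arg\,min}_{\theta\in\Theta}\Big\{g_t^\top(\theta-\theta_t)+\frac S2(\theta-\theta_t)^\top H_t(\theta-\theta_t)\Big\},
\qquad\|g_t-\nabla F_j(\theta_t)\|\le\zeta .
\end{equation}
The total number of steps is $T=Jn$. When the constraint is inactive, the update is $\theta_t-S^{-1}H_t^{-1}g_t$. The preconditioners are arbitrary symmetric matrices with $\Id\preceq H_t\preceq\chi\Id$. After rescaling, this includes plain gradient descent and the preconditioners of~\cite{briol,kang} with a fixed ridge. The tolerance $\zeta$ allows for Monte Carlo gradients.

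Our assumptions involve the model and a reference parameter $\theta^*\in\Theta$. They do not involve the iterates.

\begin{ass}[Index structure]\label{ass:index}
For $\omega\in\Omega$ we have $\varphi_\theta(\omega)=h_\omega(\Psi(\omega)\theta)$. Here $\Psi(\omega):\R^p\to\R^r$ is linear, $r\le2$ and $\Psi(0)=0$. The link $h_\omega$ is twice continuously differentiable, with $\|Dh_\omega\|\le1$ and $\|D^2h_\omega\|\le1$ on $\Psi(\omega)\Theta$.
\end{ass}

\begin{ass}[Continuity along rays]\label{ass:holder}
There are $B\ge1$ and $\beta\in(0,1]$ such that, for $\omega\in\Omega$, $\theta\in\Theta$ and $s,s'\in[0,1]$,
\[
\|\Psi(s\omega)-\Psi(s'\omega)\|\le B|s-s'|^\beta,\qquad|\varphi_\theta(s\omega)-\varphi_\theta(s'\omega)|\le B|s-s'|^\beta .
\]
\end{ass}

\begin{ass}[Local invertibility]\label{ass:invert}
There is $\sigma\in(0,1]$ with $|Dh_\omega(\Psi(\omega)\theta^*)z|\ge\sigma|z|$ for all $\omega\in\Omega$ and $z\in\R^r$.
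\end{ass}

The unit bounds in Assumption~\ref{ass:index} are a normalization, since $\Psi$ can be rescaled. The link may be many-to-one, as the complex exponential is. Assumption~\ref{ass:invert} concerns a map of at most two variables. It puts no lower bound on $\Psi$, so $\theta$ may be poorly identified or not identified at all.

\begin{example}[Convolution families]\label{ex:levy}
Call the model a \emph{convolution family} if
\begin{equation}\label{eq:conv}
\varphi_\theta(\omega)=\varphi_{\theta'}(\omega)\exp\big(\Psi(\omega)(\theta-\theta')\big)\qquad\text{for all }\theta,\theta'\in\Theta,
\end{equation}
with $\Psi(\omega):\R^p\to\Cb$ linear and $\Psi(0)=0$. The link is then an exponential, and both of its derivatives have modulus $|\varphi_\theta(\omega)|\le1$. So Assumption~\ref{ass:index} holds, and $\sigma=\inf_\Omega|\varphi_*|$.

By the L\'evy--Khintchine formula~\cite{sato}, \eqref{eq:conv} holds for every infinitely divisible model whose triplet $(\mathsf b_\theta,\Sigma_\theta,\nu_\theta)$ is affine in $\theta$. This includes Gaussians with unknown mean and covariance, multivariate stable laws of a given index with unknown shift and spectral measure, and jump diffusions or shot noise with a jump measure expanded in any dictionary. It also holds for affine processes with unknown initial state~\cite{duffie} and for all location families. It is preserved by linear maps of the data and by adding known independent noise.

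Suppose that $\|\mathsf b\|+\|\Sigma\|+\int\min(\|x\|^2,\|x\|^\beta)\dd|\nu|(x)\le A$, where $A\ge1$, for all triplets of the model and for their derivatives in unit directions of $\theta$. Bounding each term of the L\'evy--Khintchine formula gives Assumption~\ref{ass:holder} with $B=2A(1+R)^2$.

The characteristic function of an infinitely divisible law has no zeros, so $\sigma>0$. For a compound Poisson law of rate $\lambda$ we have $\sigma\ge e^{-2\lambda}$ at every lengthscale. For an infinitely divisible law with covariance $V$, the inequality $1-\cos y\le y^2/2$ gives $|\varphi_*(\omega)|\ge e^{-\omega^\top V\omega/2}$. For the Gaussian kernel we may take $R^2=(2d+4\log(16/\varepsilon^2))/\ell^2$. Hence $\sigma\ge e^{-1}(\varepsilon/4)^{4/d}$ whenever $\ell^2\ge d\|V\|$.
\end{example}

\begin{example}[Other links]
Consider the elliptical laws $\mathsf b+\sqrt W\,\Sigma^{1/2}Z$ with $\theta=(\mathsf b,\Sigma)$. Here $Z$ is standard Gaussian, and $W>0$ is independent of $Z$ with known law and $\E W^2<\infty$. The index is $(\omega^\top\mathsf b,\omega^\top\Sigma\omega)$ and the link is $(x,y)\mapsto e^{ix}\,\E e^{-Wy/2}$. A L\'evy process with affine triplet, stopped at an independent exponential time, has a link of the form $z\mapsto(c_\omega-z)^{-1}$. A mixture with unknown weights has the identity link. All three links have non-singular derivatives.
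\end{example}

Throughout, the number of features and the misspecification level are
\begin{equation}\label{eq:M}
M=\Big\lceil\frac{2^{14}(B^2+\log(1/\delta))}{\varepsilon^4}\Big\rceil,\qquad
\alpha_\Qb=\max_{i,j}|\varphi_\Qb(\omega_{ij})-\varphi_*(\omega_{ij})| .
\end{equation}
Suppose that $\Qb$ is the empirical measure of $m$ independent draws from a law within total variation $\eta$ of $\Pb_{\theta^*}$. Hoeffding's inequality and a union bound then give, with probability at least $1-\delta$,
\begin{equation}\label{eq:alpha}
\alpha_\Qb\le2\eta+2\sqrt{\log(4MJ/\delta)/m}.
\end{equation}

\begin{theorem}[Global convergence with frozen features]\label{thm:main}
Suppose Assumptions~\ref{ass:index}--\ref{ass:invert} hold. Let $u=\sigma^2/(25\sqrt M)$, and take
\[
J=\lceil(4B/u)^{1/\beta}\rceil,\qquad S=6B^2,\qquad n=\lceil256S\chi/u^2\rceil,\qquad\zeta=u^4/(128S\chi).
\]
With probability at least $1-\delta$ over the features, the following holds for every initialization $\theta_0\in\Theta$, every target with $\alpha_\Qb\le u/4$, and all admissible $g_t$ and $H_t$:
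\[
\mmd_\ell(\Pb_{\theta_T},\Pb_{\theta^*})\le\varepsilon,\qquad\text{where}\quad T=O_\beta\Big(\chi\big(B\sqrt M/\sigma^2\big)^{2+1/\beta}\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}, and we sketch it here. Let $z_i=\Psi(\omega_{ij})(\theta-\theta^*)$ be the index error at feature $i$. The good region is the polytope-like convex set on which $\max_i|z_i|\le\sigma/2$. There each link is almost linear, which gives
\[
\nabla F_j(\theta)^\top(\theta-\theta^*)\ge F_j(\theta)-6\alpha_\Qb^2 .
\]
So descent makes progress until it reaches the noise level. At infinite lengthscale every $z_i$ is zero, and the good region is all of $\Theta$. To leave it, some $|z_i|$ must pass through $(\sigma/4,\sigma/2]$. Each feature has weight $1/M$, so this would raise $F_j$ to order $\sigma^4/M$. Slow annealing keeps $F_j$ below that level. A uniform law of large numbers then transfers the final bound from the features to the exact kernel.

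\begin{rem}[Separation from the exact kernel]
The model of Theorem~\ref{thm:trap} is a convolution family with $\beta=1$, $B=O((1+R)/w)$ and $\sigma$ bounded below. Take $\ell=1$, $\varepsilon=w$ and $w$ small. Frozen features then reach $\mmd_1(\Pb_\theta,\Qb)\le2w$ in $\mathrm{poly}(1/w)$ steps. Exact-kernel descent with steps of at most $\frac16$, started in $[\frac5{12},1]$, never goes below $c\sqrt w$. The two statements are compatible with the law of large numbers because the frozen schedule becomes slower as $M$ grows.
\end{rem}

Theorem~\ref{thm:main} also yields the exact estimator. Once annealing has finished, we continue with steps~\eqref{eq:step} on $\mmd_\ell^2(\Pb_\theta,\Qb)$ itself, using exact gradients.

\begin{cor}[Convergence to the exact minimum MMD estimator]\label{cor:exact}
Let $k$ be Gaussian and let $\Theta$ have non-empty interior. Let $\Pb_\theta$ be infinitely divisible, with a triplet that is an injective affine function of $\theta$. Suppose $\int_{\|x\|>1}\|x\|^\beta\dd\nu_\theta<\infty$ for some $\beta\in(0,1]$ and all $\theta$. Then, for all $\ell$, $\delta$ and $\chi$, there are $\eta_0>0$ and tuning parameters with the following property. For every $\Qb$ within total variation $\eta_0$ of the model and every $\theta_0$, with probability at least $1-\delta$, the iterates converge linearly to the unique global minimizer of $\mmd_\ell^2(\Pb_\theta,\Qb)$.
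\end{cor}

The proof is in Appendix~\ref{app:exact}. The corollary assumes neither gradient dominance nor a bound on the projection residual.

\paragraph{Constant levels of contamination.}
The tolerance for outliers in Theorem~\ref{thm:main} shrinks with $\varepsilon$. Moreover, $\sigma$ can be tiny when $\ell$ is small compared with the spread of the data. For convolution families, both drawbacks disappear if we reweight the features. We replace Assumption~\ref{ass:invert} by the following condition.

\begin{ass}[No revivals]\label{ass:revival}
There is $\kappa\ge1$ with $|\varphi_*(\omega)|\le\kappa|\varphi_*(s\omega)|$ for all $\omega\in\Omega$ and $s\in[0,1]$.
\end{ass}

A law is self-decomposable if $\varphi(\omega)/\varphi(s\omega)$ is a characteristic function for each $s\in(0,1)$~\cite{sato}. Every such law has $\kappa=1$, at every lengthscale. Gaussian, stable, gamma and variance-gamma laws are examples. Adding independent jumps at rate $\lambda$ multiplies $\kappa$ by at most $e^{2\lambda}$.

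Fix a tolerance $\alpha\in(0,\frac1{100}]$. Call feature $i$ \emph{active} at stage $j$ if $|\varphi_\Qb(\omega_{ij'})|\ge100\alpha$ for all $j'\le j$, and \emph{retired} otherwise. With $\vartheta=\alpha^2/\log M$, replace~\eqref{eq:F} by
\begin{equation}\label{eq:soft}
F_j(\theta)=\vartheta\log\sum_{i=1}^Me^{|r_{ij}(\theta)|^2/\vartheta},\qquad
r_{ij}(\theta)=\begin{cases}\varphi_\theta(\omega_{ij})-\varphi_\Qb(\omega_{ij}),&i\text{ active},\\[1mm]
\varphi_\theta(\omega_{ij})/(101\kappa),&i\text{ retired}.\end{cases}
\end{equation}
On the active features, $\nabla F_j$ is an MMD gradient in which poorly fitted frequencies receive more weight. A similar soft maximum over kernels is used for testing in~\cite{biggs}.

\begin{theorem}[Robust global convergence]\label{thm:robust}
Consider a convolution family that satisfies Assumptions~\ref{ass:holder} and~\ref{ass:revival}. Run the scheme on~\eqref{eq:soft} with
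\[
J=\lceil(2B/\alpha)^{1/\beta}\rceil,\qquad S=22B^2/\vartheta,\qquad n=\lceil148S\chi/\alpha^2\rceil,\qquad\zeta=\alpha^4/(8S\chi).
\]
With probability at least $1-\delta$ over the features, the following holds for every $\theta_0\in\Theta$, every target with $\alpha_\Qb\le\alpha$, and all admissible $g_t$ and $H_t$:
\[
\mmd_\ell(\Pb_{\theta_T},\Pb_{\theta^*})\le404\,\kappa\alpha+\varepsilon,\qquad\text{where}\quad T=O_\beta\big(\chi B^{2+1/\beta}\alpha^{-4-1/\beta}\log M\big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:robust}. Take $\varepsilon=\alpha$, with $\alpha$ of the order of the right-hand side of~\eqref{eq:alpha}. For a self-decomposable $\Pb_{\theta^*}$, the error is then $O_\beta(\eta+\sqrt{\log(Bm/\delta)/m})$. Up to the logarithm, this is the bound of~\cite{cherief} for the global minimizer. Here it is achieved by a single gradient trajectory of polynomial length.

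Annealing thus removes the non-convexity caused by a link that wraps around. A link with a critical point is a different matter.

\begin{prop}[Local invertibility cannot be dropped]\label{prop:hard}
Under Assumptions~\ref{ass:index} and~\ref{ass:holder} alone, finding $\theta$ with $\mmd_1(\Pb_\theta,\Qb)\le\varepsilon$ is NP-hard. This holds for the Gaussian kernel and well-specified compound Poisson models on $\R$, with $\beta=1$ and with $B$ and $1/\varepsilon$ polynomial in the size of the instance.
\end{prop}

The proof is in Appendix~\ref{app:hard}.

\paragraph{Computational complexity.}
The data enter only through the $MJ$ numbers $\varphi_\Qb(\omega_{ij})$. Each step needs $\varphi_\theta$ and $\nabla_\theta\varphi_\theta$ at $M$ frequencies, followed by a projection onto $\Theta$. Suppose that $\Pb_\theta$ is the law of $G_\theta(Z)$ for a differentiable generator with $\E\|\partial_{\theta_i}G_\theta(Z)\|^2\le1$, as in~\cite{kang}. The pathwise estimator of $\nabla_\theta\varphi_\theta(\omega)$ then has second moment at most $pR^2$. By Chebyshev's inequality and a union bound, polynomially many simulations achieve the tolerance $\zeta$ at all steps, with probability at least $1-\delta$. The updates never use $\Psi$ or $h_\omega$.

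\section{Conclusions, Limitations and Future Work}

Annealing the lengthscale of an exact kernel can fail on a one-parameter model. With frozen random features, it converges globally at a polynomial rate on a class that contains this model and the affine L\'evy families with a fractional moment. The guarantees rest on conditions that can be checked from the model.

These results do not cover general simulators, and Proposition~\ref{prop:hard} shows that some restriction is unavoidable. In particular, we make no claim about the g-and-k, Lotka--Volterra and toggle-switch benchmarks of~\cite{kang}. Parameters that enter the L\'evy exponent non-linearly, such as the index of a stable law, are covered only after enlarging the model to an affine family. Our exponents and constants are worst-case bounds, and we report no experiments. It would be interesting to remove the dependence on $\kappa$, and to find out which other models benefit from freezing the features.

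\begin{thebibliography}{99}\small
\bibitem{alon} I. Alon, A. Globerson and A. Wiesel. On the optimization landscape of maximum mean discrepancy. arXiv:2110.13452, 2021.
\bibitem{arbel} M. Arbel, A. Korba, A. Salim and A. Gretton. Maximum mean discrepancy gradient flow. \emph{NeurIPS}, 2019.
\bibitem{barnett} A. Barnett, L. Greengard, A. Pataki and M. Spivak. Rapid solution of the cryo-EM reconstruction problem by frequency marching. \emph{SIAM J. Imaging Sci.}, 2017.
\bibitem{belomestny} D. Belomestny and M. Rei\ss. Spectral calibration of exponential L\'evy models. \emph{Finance Stoch.}, 2006.
\bibitem{biggs} F. Biggs, A. Schrab and A. Gretton. MMD-FUSE: Learning and combining kernels for two-sample testing without data splitting. \emph{NeurIPS}, 2023.
\bibitem{briol} F.-X. Briol, A. Barp, A. B. Duncan and M. Girolami. Statistical inference for generative models with maximum mean discrepancy. arXiv:1906.05944, 2019.
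\bibitem{bunks} C. Bunks, F. M. Saleck, S. Zaleski and G. Chavent. Multiscale seismic waveform inversion. \emph{Geophysics}, 1995.
\bibitem{chen} Y. Chen. Inverse scattering via Heisenberg's uncertainty principle. \emph{Inverse Problems}, 1997.
\bibitem{cherief} B.-E. Ch\'erief-Abdellatif and P. Alquier. Finite sample properties of parametric MMD estimation: robustness to misspecification and dependence. \emph{Bernoulli}, 2022.
\bibitem{chizat} L. Chizat, M. Colombo, R. Colombo and X. Fern\'andez-Real. Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. arXiv:2603.01977, 2026.
\bibitem{duffie} D. Duffie, D. Filipovi\'c and W. Schachermayer. Affine processes and applications in finance. \emph{Ann. Appl. Probab.}, 2003.
\bibitem{feuerverger} A. Feuerverger and P. McDunnough. On the efficiency of empirical characteristic function procedures. \emph{J. R. Stat. Soc. B}, 1981.
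\bibitem{hanke} M. Hanke, A. Neubauer and O. Scherzer. A convergence analysis of the Landweber iteration for nonlinear ill-posed problems. \emph{Numer. Math.}, 1995.
\bibitem{hardt} M. Hardt, T. Ma and B. Recht. Gradient descent learns linear dynamical systems. \emph{J. Mach. Learn. Res.}, 2018.
\bibitem{hazan} E. Hazan, K. Y. Levy and S. Shalev-Shwartz. On graduated optimization for stochastic non-convex problems. \emph{ICML}, 2016.
\bibitem{kang} S. S. Kang, L. Sharrock, X. Cheng, F.-X. Briol and Z. Chen. A gradient flow perspective on minimum MMD estimation. arXiv:2607.03871, 2026.
\bibitem{keriven} N. Keriven, A. Bourrier, R. Gribonval and P. P\'erez. Sketching for large-scale learning of mixture models. \emph{Inf. Inference}, 2018.
\bibitem{koutrouvelis} I. A. Koutrouvelis. Regression-type estimation of the parameters of stable laws. \emph{J. Amer. Statist. Assoc.}, 1980.
\bibitem{logarajah} T. J. Logarajah, J. Knoblauch and L. Sharrock. On the optimisation landscape of overparameterised weighted MMD. arXiv:2610.19861, 2026.
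\bibitem{maurer} A. Maurer. A vector-contraction inequality for Rademacher complexities. \emph{ALT}, 2016.
\bibitem{neumann} M. H. Neumann and M. Rei\ss. Nonparametric estimation for L\'evy processes from low-frequency observations. \emph{Bernoulli}, 2009.
\bibitem{rahimi} A. Rahimi and B. Recht. Random features for large-scale kernel machines. \emph{NeurIPS}, 2007.
\bibitem{sato} K. Sato. \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press, 1999.
\bibitem{schaefer} T. J. Schaefer. The complexity of satisfiability problems. \emph{STOC}, 1978.
\end{thebibliography}

\appendix
\numberwithin{equation}{section}
\section*{Appendices}

Appendices~\ref{app:trap}--\ref{app:hard} prove the results in the order in which they were stated. Appendix~\ref{app:aux} collects the lemmas that these proofs share.

\section{Proof of Theorem~\ref{thm:trap}}\label{app:trap}

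We use the following form of Fourier inversion. If $f\in C_c^\infty(\R)$ is real and odd, then $\check f(x)=\frac1{2\pi}\int f(\omega)\sin(\omega x)\dd\omega$ is a real odd Schwartz function, and
\begin{equation}\label{eq:inv}
\int(e^{i\omega x}-1)\check f(x)\dd x=if(\omega).
\end{equation}

\textbf{The model.}
Fix a smooth even $b:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-\frac98,\frac98]$. Fix a smooth odd $b_0:\R\to[-1,1]$ that vanishes outside $[-1,1]$ and has $b_0(v)=v$ for $|v|\le\frac12$. For $w\le\frac18$, put
\[
f(\omega)=3\pi\Big[b\Big(\frac{\omega-1}w\Big)-b\Big(\frac{\omega+1}w\Big)\Big],\qquad f_0(\omega)=b_0\Big(\frac\omega w\Big).
\]
These two functions have disjoint supports. With $\hat b(y)=\int b(v)\cos(vy)\dd v$, we have $\check f(x)=3w\hat b(wx)\sin x$ and $\check f_0(x)=w\check b_0(wx)$. Let
\[
q=3|\hat b|+|\check b_0|,\qquad\lambda=\int q,\qquad\nu(x)=wq(wx).
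\]
Then $\nu$ is even and $\nu\ge|\check f|+|\check f_0|$. Also $\int\nu=\lambda$ does not depend on $w$, and $\int|x|\nu(x)\dd x=O(1/w)$.

Set $\xi=e^{-1/(200w)}$ for the Gaussian kernel and $\xi=0$ for a Mat\'ern kernel. Let $\Pb_\theta$ and $\Qb$ be compound Poisson with L\'evy densities $\nu+\theta(\check f+\xi\check f_0)$ and $\nu+\xi\check f_0$, respectively. These densities are non-negative and have mass $\lambda$. Coupling the two Poisson processes of jumps gives $\tv(\Qb,\Pb_0)\le\xi\int|\check f_0|\le\lambda\xi$. By~\eqref{eq:inv},
\[
\varphi_\theta=\varphi_0\,e^{i\theta(f+\xi f_0)},\qquad\varphi_\Qb=\varphi_0\,e^{i\xi f_0},\qquad
\varphi_0(\omega)=\exp\Big(\int q(y)\cos(\omega y/w)\dd y-\lambda\Big)\in[e^{-2\lambda},1].
\]
Since the supports are disjoint, \eqref{eq:mmd} becomes
\begin{equation}\label{eq:trapmmd}
\mmd_\ell^2(\Pb_\theta,\Qb)=2\int\varphi_0^2\,\big(1-\cos(\theta f)\big)\dd\Lambda_\ell+2\int\varphi_0^2\,\big(1-\cos((1-\theta)\xi f_0)\big)\dd\Lambda_\ell .
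\end{equation}

\textbf{Proof of (i).}
Let $\theta\in[\frac5{12},\frac7{12}]$, and let $I_1$ and $I_0$ be the $\theta$-derivatives of the two terms in~\eqref{eq:trapmmd}. Since $y\sin y\ge y^2/2$ for $|y|\le1$,
\begin{equation}\label{eq:I0}
I_0\le-\tfrac5{12}\,e^{-4\lambda}\xi^2\int f_0^2\dd\Lambda_\ell\le0 .
\end{equation}
Let $\rho_\ell$ be the density of $\Lambda_\ell$, let $W=\varphi_0^2\rho_\ell$, and let $U=[1-2w,1+2w]$. Then
\[
I_1=12\pi w\int W(1+wv)\,b(v)\sin(3\pi\theta b(v))\dd v .
\]
For $|v|\le1$ the sine is at most $-1/\sqrt2$. The rest of the support of $b$ has length at most $\frac14$. Hence
\begin{equation}\label{eq:I1}
\max_UW\le4\min_UW\quad\Longrightarrow\quad I_1\le12\pi w\,(1-\sqrt2)\min_UW<0 .
\end{equation}
By the Riemann--Lebesgue lemma, $\varphi_0\to e^{-\lambda}$ uniformly on $U$ as $w\to0$. So $\varphi_0^2$ varies on $U$ by a factor of at most $2$ when $w$ is small. It remains to control $\rho_\ell$.

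For a Mat\'ern kernel, $\rho_\ell$ varies on $U$ by a factor of at most $(\frac{1+2w}{1-2w})^{2s+1}$, whatever the value of $\ell$. This is at most $2$ for small $w$, so \eqref{eq:I0} and~\eqref{eq:I1} prove (i).

For the Gaussian kernel the factor is $e^{4w\ell^2}$, which is at most $2$ when $\ell^2\le1/(6w)$. Suppose instead that $\ell^2>1/(6w)$, so that $\ell>1$. Then
\[
|I_1|\le12\pi\Lambda_\ell([\tfrac12,\infty))\le12\pi e^{-\ell^2/8}\le C\ell^{-2}e^{-\ell^2/10}\le C\ell^{-2}e^{-1/(60w)} .
\]
On the other hand, for a standard normal $Z$,
\[
\int f_0^2\dd\Lambda_\ell\ge(w\ell)^{-2}\,\E\big[Z^2\mathbf 1\{|Z|\le w\ell/2\}\big]\ge c\min\{w\ell,(w\ell)^{-2}\}\ge cw\ell^{-2}.
\]
By~\eqref{eq:I0}, $I_0\le-c'w\ell^{-2}e^{-1/(100w)}$. Thus $I_0+I_1<0$ for small $w$.

\textbf{Proof of (ii).}
The first term of~\eqref{eq:trapmmd} at $\ell=1$ is at least
\[
4we^{-4\lambda}\Big(\min_{[3/4,5/4]}\rho_1\Big)\int\big(1-\cos(3\pi\theta b(v))\big)\dd v .
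\]
The last integral does not depend on $w$ and is continuous in $\theta$. It is positive for $\theta>0$, because $b$ takes every value in $[0,1]$. So it is bounded below on $[\frac5{12},1]$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Write
\[
z_{ij}(\theta)=\Psi(\omega_{ij})(\theta-\theta^*),\qquad\Delta_{ij}(\theta)=\varphi_\theta(\omega_{ij})-\varphi_*(\omega_{ij}),\qquad N_j(\theta)=\max_i|z_{ij}(\theta)| .
\]
Assumption~\ref{ass:holder} with $s=1$ and $s'=0$ gives $\|\Psi\|\le B$ on $\Omega$. Each residual in~\eqref{eq:F} has modulus at most $2$, so $\nabla^2F_j\preceq(2B^2+4B^2)\Id=S\,\Id$.

\textbf{Step 1: one feature.}
Fix $i$ and $j$, drop them from the notation, and suppose $|z|\le\sigma/2$. We apply Taylor's formula on the segment from $\Psi\theta^*$ to $\Psi\theta$, once from each endpoint. This gives
\begin{equation}\label{eq:local}
|\Delta|\ge\sigma|z|-\tfrac12|z|^2\ge\tfrac34\sigma|z|,\qquad
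|Dh(\Psi\theta)z-\Delta|\le\tfrac12|z|^2\le\tfrac14\sigma|z|\le\tfrac13|\Delta| .
\end{equation}
Note that $Dh(\Psi\theta)z$ is the derivative of $\varphi_\theta(\omega_{ij})$ in the direction $\theta-\theta^*$.

\textbf{Step 2: one stage.}
We check the hypotheses of Lemma~\ref{lem:track} for $F_j$ and $N_j$, with
\[
\varrho=\sigma/2,\qquad A_0=\tfrac34u^2,\qquad v=\tfrac14u^2,\qquad A_1=4u^2 .
\]
Suppose $N_j(\theta)\le\varrho$. If $F_j(\theta)\le A_1+v\le9u^2$, then every residual is at most $3u\sqrt M$. So
\[
|\Delta_{ij}|\le3u\sqrt M+\alpha_\Qb\le4u\sqrt M\le\tfrac3{16}\sigma^2 .
\]
By~\eqref{eq:local}, $N_j(\theta)\le\sigma/4$, which is hypothesis (a). Next, average Lemma~\ref{lem:cone} over $i$, using~\eqref{eq:local}:
\[
\nabla F_j(\theta)^\top(\theta-\theta^*)\ge F_j(\theta)-6\alpha_\Qb^2\ge F_j(\theta)-\tfrac38u^2 .
\]
This is at least $v$ when $F_j(\theta)\ge A_0$, which is hypothesis (b). The values of $n$ and $\zeta$ are those required by the lemma. Therefore a stage that starts with $N_j\le\sigma/2$ and $F_j\le4u^2$ ends with
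\begin{equation}\label{eq:inv1}
N_j\le\sigma/4,\qquad F_j\le u^2 .
\end{equation}

\textbf{Step 3: changing the lengthscale.}
For $j=0$ all frequencies are zero, so~\eqref{eq:inv1} holds at every $\theta_0$. Suppose it holds at a point $\theta$ for some $j<J$. Since $BJ^{-\beta}\le u/4\le\sigma/4$, Assumption~\ref{ass:holder} and the triangle inequality give
\[
N_{j+1}(\theta)\le\sigma/4+BJ^{-\beta}\le\sigma/2,\qquad
\sqrt{F_{j+1}(\theta)}\le u+2\alpha_\Qb+2BJ^{-\beta}\le2u .
\]
So Step 2 applies to stage $j+1$. By induction, \eqref{eq:inv1} holds at $\theta_T$ with $j=J$.

\textbf{Step 4: the exact kernel.}
We now have $M^{-1}\sum_i|\Delta_{iJ}(\theta_T)|^2\le(u+\alpha_\Qb)^2\le\varepsilon^2/2$. Steps 1--3 are deterministic, so the theorem holds on the event of Lemma~\ref{lem:uniform}. \qed

\section{Proof of Corollary~\ref{cor:exact}}\label{app:exact}

By Example~\ref{ex:levy} and compactness, Assumptions~\ref{ass:index}--\ref{ass:invert} hold on every ball $\Omega$, with constants that are uniform in $\theta^*$.

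The L\'evy--Khintchine formula gives $\|\Psi(\omega)\|\le C(1+\|\omega\|^2)$. So $\theta\mapsto\varphi_\theta\in L^2(\Lambda_\ell)$ has a $K$-Lipschitz derivative $x\mapsto\varphi_\theta\Psi x$, for some $K>0$. If $x\ne0$, uniqueness of the triplet shows that the continuous function $\Psi(\cdot)x$ is not identically zero. Hence the derivative is injective. The map itself is also injective: if $e^{\Psi x}\equiv1$, then continuity and $\Psi(0)=0$ force $\Psi x\equiv0$. By compactness there is $a>0$ with
\[
\mmd_\ell(\Pb_\theta,\Pb_{\theta'})\ge a\|\theta-\theta'\|\qquad\text{for all }\theta,\theta'\in\Theta .
\]

Let $F(\theta)=\mmd_\ell^2(\Pb_\theta,\Qb)$ and $\mathcal B=\{\theta:\sqrt{F(\theta)}\le a^2/(2K)\}$. Apply Theorem~\ref{thm:main} with $\varepsilon=\min\{\frac12,a^2/(4K)\}$, and take $\eta_0=u/8$. Then $\alpha_\Qb\le2\eta_0=u/4$. With probability at least $1-\delta$ we get $\sqrt{F(\theta_T)}\le\varepsilon+2\eta_0\le2\varepsilon$, so $\theta_T\in\mathcal B$.

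For $\theta\in\mathcal B$ and any $\theta'\in\Theta$, expanding the square in $L^2(\Lambda_\ell)$ gives
\begin{align}
F(\theta')&\ge F(\theta)+\nabla F(\theta)^\top(\theta'-\theta)+\big(a^2-K\sqrt{F(\theta)}\big)\|\theta'-\theta\|^2\nonumber\\
&\ge F(\theta)+\nabla F(\theta)^\top(\theta'-\theta)+\tfrac12a^2\|\theta'-\theta\|^2 .\label{eq:strong}
\end{align}
Let $\theta^\dagger$ be a global minimizer, which lies in $\mathcal B$. First-order optimality and~\eqref{eq:strong} at $\theta^\dagger$ give
\[
F(\theta')-F(\theta^\dagger)\ge\tfrac12a^2\|\theta'-\theta^\dagger\|^2 ,
\]
so $\theta^\dagger$ is unique.

In the final phase, let $S\ge a^2$ be a Lipschitz constant of $\nabla F$; it can be chosen independently of $\Qb$. Apply Lemma~\ref{lem:descent} with $\zeta=0$, $\theta^\circ=\theta^\dagger$ and $s=a^2/(S\chi)$, and then use~\eqref{eq:strong}. For $\theta_t\in\mathcal B$ this yields
\[
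F(\theta_{t+1})-F(\theta^\dagger)\le\Big(1-\frac{a^2}{S\chi}\Big)\big(F(\theta_t)-F(\theta^\dagger)\big).
\]
The iterates therefore remain in $\mathcal B$ and converge linearly to $\theta^\dagger$. \qed

\section{Proof of Theorem~\ref{thm:robust}}\label{app:robust}

We keep the notation $z_{ij}$ and $\Delta_{ij}$ of Appendix~\ref{app:main}. Now $N_j$ is the maximum of $|z_{ij}|$ over the features active at stage $j$, and $N_j=0$ if there are none.

Let $\pi_i\propto e^{|r_{ij}|^2/\vartheta}$ be probability weights. Then $\nabla F_j=\sum_i\pi_i\nabla|r_{ij}|^2$. Also $F_j$ equals $\sum_i\pi_i|r_{ij}|^2$ plus $\vartheta$ times the entropy of $\pi$. Hence
\begin{equation}\label{eq:softmax}
\max_i|r_{ij}|^2\le F_j\le\sum_i\pi_i|r_{ij}|^2+\alpha^2 .
\end{equation}
Each $|r_{ij}|^2$ has gradient of norm at most $4B$ and Hessian at most $6B^2\Id$. So $\nabla^2F_j\preceq(6B^2+16B^2/\vartheta)\Id\preceq S\,\Id$.

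\textbf{Step 1: one feature.}
An active feature has $|\varphi_*(\omega_{ij})|\ge99\alpha$ and $\Delta=\varphi_*\cdot(e^z-1)$. For $|z|\le\frac14$, both $|e^z-1-z|$ and $|ze^z-(e^z-1)|$ are at most $|z|^2\le|z|/4$. Therefore
\begin{equation}\label{eq:local2}
|\Delta|\ge\tfrac34|\varphi_*||z|\ge74\alpha|z|,\qquad|\varphi_\theta z-\Delta|\le\tfrac13|\Delta| .
\end{equation}
By Lemma~\ref{lem:cone}, $(\nabla|r_{ij}|^2)^\top(\theta-\theta^*)\ge|r_{ij}|^2-6\alpha^2$.

A retired feature has $|\varphi_*(\omega_{ij'})|\le101\alpha$ for some $j'\le j$. By Assumption~\ref{ass:revival},
\begin{equation}\label{eq:retired}
|\varphi_*(\omega_{ij})|\le101\kappa\alpha,\qquad\text{that is,}\qquad|r_{ij}(\theta^*)|\le\alpha .
\end{equation}
The function $|r_{ij}(\theta)|^2=|r_{ij}(\theta^*)|^2e^{2\operatorname{Re}z_{ij}(\theta)}$ is convex. So $(\nabla|r_{ij}|^2)^\top(\theta-\theta^*)\ge|r_{ij}|^2-\alpha^2$ on all of $\Theta$.

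Combining the two cases with~\eqref{eq:softmax}, we obtain
\begin{equation}\label{eq:corr2}
N_j(\theta)\le\tfrac14\quad\Longrightarrow\quad\nabla F_j(\theta)^\top(\theta-\theta^*)\ge F_j(\theta)-7\alpha^2 .
\end{equation}

\textbf{Step 2: one stage.}
We apply Lemma~\ref{lem:track} with $\varrho=\frac14$, $A_0=8\alpha^2$, $v=\alpha^2$ and $A_1=37\alpha^2$. Hypothesis (b) follows from~\eqref{eq:corr2}. For (a), suppose $N_j\le\frac14$ and $F_j\le38\alpha^2$. Each active feature then has $|r_{ij}|\le7\alpha$ and $|\Delta_{ij}|\le8\alpha$. By~\eqref{eq:local2}, $|z_{ij}|\le8/74\le\frac18$. So a stage that starts with $N_j\le\frac14$ and $F_j\le37\alpha^2$ ends with $F_j\le9\alpha^2$, and hence with
\begin{equation}\label{eq:inv2}
N_j\le\tfrac18,\qquad\max_i|r_{ij}|\le3\alpha .
\end{equation}

\textbf{Step 3: changing the lengthscale.}
At $j=0$ all features are active, because $100\alpha\le1$, and~\eqref{eq:inv2} holds at every $\theta_0$. Suppose it holds at a point $\theta$ for some $j<J$. The active set can only shrink and $BJ^{-\beta}\le\alpha/2$, so $N_{j+1}(\theta)\le\frac14$. For the residuals there are three cases.
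\begin{itemize}
\item If $i$ was already retired, then $|r_{i,j+1}|\le3\alpha+\alpha/2$.
\item If $i$ stays active, then $|r_{i,j+1}|\le3\alpha+2\alpha_\Qb+2BJ^{-\beta}\le6\alpha$.
\item If $i$ retires at stage $j+1$, the same computation gives $|\varphi_\theta-\varphi_\Qb|\le6\alpha$ at $\omega_{i,j+1}$. Since $|\varphi_\Qb|<100\alpha$ there, $|r_{i,j+1}|\le106\alpha/(101\kappa)\le2\alpha$.
\end{itemize}
By~\eqref{eq:softmax}, $F_{j+1}(\theta)\le37\alpha^2$, so Step 2 applies. By induction, \eqref{eq:inv2} holds at $\theta_T$ with $j=J$.

\textbf{Step 4: the exact kernel.}
At $\theta_T$, an active feature has $|\Delta_{iJ}|\le4\alpha$. By~\eqref{eq:retired} and~\eqref{eq:inv2}, a retired feature has $|\Delta_{iJ}|\le303\kappa\alpha+101\kappa\alpha$. On the event of Lemma~\ref{lem:uniform} we conclude that
\[
\mmd_\ell^2(\Pb_{\theta_T},\Pb_{\theta^*})\le(404\kappa\alpha)^2+\varepsilon^2/2 ,
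\]
which implies the stated bound. \qed

\section{Proof of Proposition~\ref{prop:hard}}\label{app:hard}

We reduce from not-all-equal 3-SAT with three distinct variables per clause, which is NP-complete~\cite{schaefer}. Take an instance with $p$ variables. Let $a_1,\dots,a_E\in\{0,\pm1\}^p$ consist of the $p$ coordinate vectors and the signed incidence vectors of the clauses. For $x\in[-1,1]^p$, put $t_e(x)=(a_e^\top x)^2\in[0,9]$.

A satisfying assignment has $t_e=1$ for all $e$. Conversely, suppose $|t_e(x)-1|\le0.1$ for all $e$. Then every $|x_i|>0.9$, and a clause whose three literals had the same sign would give $t_e>7$. So the signs of $x$ form a satisfying assignment.

Fix a non-zero smooth $b:\R\to[0,1]$ supported in $(0,1)$, and let $b_e(\omega)=b(E(|\omega|-1)-e+1)$. These functions have disjoint supports in $\{1\le|\omega|\le2\}$. Let $f_e(\omega)=\operatorname{sgn}(\omega)b_e(\omega)^2$. By translation and scaling, $\int|\check f_e|\le C$ and $\int|y||\check f_e(y)|\dd y\le CE$. For $t\in[0,9]^E$, let $\Pb^{(t)}$ be compound Poisson with the non-negative L\'evy density
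\[
\frac1{36E^2}\sum_{e=1}^E\big(9|\check f_e|+t_e\check f_e\big).
\]
Its rate and first absolute moment are bounded by an absolute constant. By~\eqref{eq:inv}, its characteristic function is $\varphi_0\exp\big(i\sum_et_ef_e/(36E^2)\big)$, where $\varphi_0\ge c>0$ does not depend on $t$.

Put $\theta=x/(2\sqrt p)$, so that $\Theta$ has diameter $1$. Let $\Pb_\theta=\Pb^{(t(x))}$ and $\Qb=\Pb^{(1,\dots,1)}$. Assumption~\ref{ass:index} holds with
\[
\Psi(\omega)\theta=\frac1{3E}\sum_eb_e(\omega)\,a_e^\top x\in[-1,1],\qquad h_\omega(z)=\varphi_0(\omega)\,e^{i\operatorname{sgn}(\omega)z^2/4}.
\]
Assumption~\ref{ass:holder} holds with $\beta=1$ and $B=O((1+R)\sqrt p)$. The phases of $\varphi_\theta$ and $\varphi_\Qb$ differ by at most $\frac14$, and $\int f_e^2\dd\Lambda_1\ge c/E$. So~\eqref{eq:mmd} gives
\[
\mmd_1^2(\Pb_\theta,\Qb)\ge c_1^2E^{-5}\sum_e(t_e(x)-1)^2
\]
for an absolute constant $c_1\in(0,1)$.

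Take $\varepsilon=c_1E^{-5/2}/10$. If the instance is satisfiable, then $\Qb$ belongs to the model, and any $\theta$ with error at most $\varepsilon$ yields a satisfying assignment. Running a polynomial-time solver and checking the signs of its output would therefore decide satisfiability. \qed

\section{Auxiliary Results}\label{app:aux}

In the first two lemmas, $F:\Theta\to[0,\infty)$ is differentiable and satisfies
\[
F(\theta')\le F(\theta)+\nabla F(\theta)^\top(\theta'-\theta)+\tfrac S2\|\theta'-\theta\|^2\qquad\text{for all }\theta,\theta'\in\Theta .
\]
The iterates follow~\eqref{eq:step} with $F$ in place of $F_j$.

\begin{lem}[Descent lemma]\label{lem:descent}
We have $F\le F(\theta_t)+\zeta$ on the segment $[\theta_t,\theta_{t+1}]$. Moreover, for all $\theta^\circ\in\Theta$ and $s\in[0,1]$,
\[
F(\theta_{t+1})\le F(\theta_t)-s\nabla F(\theta_t)^\top(\theta_t-\theta^\circ)+\tfrac12s^2S\chi\|\theta_t-\theta^\circ\|^2+2\zeta .
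\]
\end{lem}

\begin{proof}
Let $q(\theta)$ be the quadratic minimized in~\eqref{eq:step}. Since $H_t\succeq\Id$ and $\Theta$ has diameter at most $1$, we have $F(\theta)\le F(\theta_t)+q(\theta)+\zeta$ on $\Theta$. The function $q$ is convex and $q(\theta_{t+1})\le q(\theta_t)=0$, so $q\le0$ on the segment. This proves the first claim. The second follows from $q(\theta_{t+1})\le q(\theta_t-s(\theta_t-\theta^\circ))$, $H_t\preceq\chi\Id$ and $\|g_t-\nabla F(\theta_t)\|\le\zeta$.
\end{proof}

\begin{lem}[Tracking]\label{lem:track}
Let $N:\Theta\to[0,\infty)$ be continuous. Let $\varrho,A_0>0$, $0<v\le S$ and $A_1\ge A_0+v$. Suppose that every $\theta$ with $N(\theta)\le\varrho$ satisfies:
\begin{enumerate}[label=\textup{(\alph*)}]
\item if $F(\theta)\le A_1+v$, then $N(\theta)\le\varrho/2$;
\item if $F(\theta)\ge A_0$, then $\nabla F(\theta)^\top(\theta-\theta^*)\ge v$.
\end{enumerate}
Let $\zeta\le v^2/(8S\chi)$ and $n\ge4S\chi A_1/v^2$. If $N(\theta_0)\le\varrho$ and $F(\theta_0)\le A_1$, then $N(\theta_n)\le\varrho/2$ and $F(\theta_n)\le A_0+v$.
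\end{lem}

\begin{proof}
We show by induction that $N(\theta_t)\le\varrho/2$ and $F(\theta_t)\le A_1$. For $t=0$ this follows from (a).

Suppose it holds at time $t$. By Lemma~\ref{lem:descent}, $F\le A_1+v$ on $[\theta_t,\theta_{t+1}]$. By (a), $N$ takes no value in $(\varrho/2,\varrho]$ on this segment. Continuity then gives $N(\theta_{t+1})\le\varrho/2$.

If $F(\theta_t)<A_0$, then $F(\theta_{t+1})\le A_0+\zeta\le A_0+v$. Otherwise, (b) and Lemma~\ref{lem:descent} with $\theta^\circ=\theta^*$ and $s=v/(S\chi)$ give
\[
F(\theta_{t+1})\le F(\theta_t)-\frac{v^2}{2S\chi}+2\zeta\le F(\theta_t)-\frac{v^2}{4S\chi}.
\]
In both cases $F(\theta_{t+1})\le A_1$, which completes the induction. The same two cases show that the set $\{F\le A_0+v\}$ is reached within $n$ steps and is never left.
\end{proof}

\begin{lem}[Tangential cone inequality]\label{lem:cone}
Let $r,\Delta,\dot r\in\Cb$ satisfy $|r-\Delta|\le\alpha$ and $|\dot r-\Delta|\le|\Delta|/3$. Then $2\langle r,\dot r\rangle\ge|r|^2-6\alpha^2$.
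\end{lem}

\begin{proof}
We have $|\dot r-r|\le\alpha+(|r|+\alpha)/3$. Therefore
\[
2\langle r,\dot r\rangle\ge\tfrac43|r|^2-\tfrac83\alpha|r|=|r|^2+\tfrac13(|r|-4\alpha)^2-\tfrac{16}3\alpha^2 .\qedhere
\]
\end{proof}

\begin{lem}[From the features to the kernel]\label{lem:uniform}
Suppose Assumptions~\ref{ass:index} and~\ref{ass:holder} hold, and let $M$ be as in~\eqref{eq:M}. With probability at least $1-\delta$, for all $\theta\in\Theta$,
\[
\mmd_\ell^2(\Pb_\theta,\Pb_{\theta^*})\le\frac1M\sum_{i=1}^M|\varphi_\theta(\omega_i)-\varphi_*(\omega_i)|^2+\frac{\varepsilon^2}2 .
\]
\end{lem}

\begin{proof}
Let $L_\theta(\omega)=|\varphi_\theta(\omega)-\varphi_*(\omega)|^2\in[0,4]$. The frequencies outside $\Omega$ contribute at most $\varepsilon^2/4$ to~\eqref{eq:mmd}. So it suffices to show that
\[
X=\sup_{\theta\in\Theta}\Big\{\E L_\theta(\omega_1)-\frac1M\sum_iL_\theta(\omega_i)\Big\}\le\frac{\varepsilon^2}4 .
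\]

We use Maurer's vector-contraction inequality~\cite{maurer}. It states that if real functions $l_i$ and vector-valued functions $y_i$ on a countable set satisfy $l_i(\theta)-l_i(\theta')\le\|y_i(\theta)-y_i(\theta')\|$, then
\[
\E\sup_\theta\sum_i\epsilon_il_i(\theta)\le\sqrt2\,\E\sup_\theta\sum_{i,k}\epsilon_{ik}\,y_i(\theta)_k ,
\]
where the $\epsilon_i$ and $\epsilon_{ik}$ are independent random signs. By continuity we may restrict $\theta$ to a countable dense set. By Assumption~\ref{ass:index}, the hypothesis holds for $l_i(\theta)=L_\theta(\omega_i)$ and $y_i(\theta)=4\Psi(\omega_i)(\theta-\theta^*)$.

The matrices $\Psi(\omega_i)$ have at most $2M$ rows in total, each of norm at most $B$, and $\|\theta-\theta^*\|\le1$. Symmetrization and the Cauchy--Schwarz inequality therefore give
\[
\E X\le\frac2M\cdot4\sqrt2\cdot B\sqrt{2M}=\frac{16B}{\sqrt M}\le\frac{\varepsilon^2}8 .
\]
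Changing one feature changes $X$ by at most $4/M$. By the bounded-differences inequality, with probability at least $1-\delta$,
\[
X\le\E X+4\sqrt{\frac{\log(1/\delta)}{2M}}\le\frac{\varepsilon^2}4 .\qedhere
\]
\end{proof}

\end{document}
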